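\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Optimal Binary Tradeoff\\ in Generative Adversarial Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can a private bit be hidden when a correlated public bit must be released with limited distortion? Huang, Kairouz, Chen, Sankar, and Rajagopal answered this question for bits that differ by independent noise, determining both the optimal tradeoff and all mechanisms that attain it. Their proof solves four linear programs, each with several cases. We replace it with a single identity, which expresses the adversary's accuracy in terms of the distortion for every mechanism that sees only the public bit. The whole theorem can be read off from this identity. We also locate the one degenerate case in which the original claim of infinitely many optimal mechanisms fails. The same point of view gives closed forms for two related problems that were previously stated as optimization programs.

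\textbf{Keywords-} Generative Adversarial Privacy; MAP Adversary; Hamming Distortion; Privacy-Utility Tradeoff; Classification Noise
\end{abstract}

\section{Introduction}

Deleting a private attribute from a dataset does not protect it, because it can often be inferred from the attributes that remain. A data holder therefore has to perturb those attributes as well, at some cost in utility. Generative adversarial privacy (GAP), introduced by Huang \textit{et al.}~\cite{gap}, treats this as a game between a \textit{privatizer} with a distortion budget and an \textit{adversary} who guesses the private attribute. Exactly solvable instances of the game serve as benchmarks for mechanisms learned from data. The main exact result of \cite{gap}, its Theorem~1, solves the game for binary data against a maximum \textit{a posteriori} (MAP) adversary. The accuracy of this adversary can be computed in two ways.

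{\bf Output by output.}
One can find the best guess for each released symbol and add up the contributions. The proof in \cite[Appendix~A]{gap} takes this route. It divides the mechanisms into four regions according to the adversary's guesses and solves a linear program on each. Each program is split by whether the two bits are more likely to agree or to disagree. The eight resulting branches are split again by the remaining parameters, and their solutions must then be compared and merged.

{\bf Rule by rule.}
One can instead compute the accuracy of each complete decision rule and take the largest. It is then unnecessary to know where each rule is best, so the regions and their linear programs never arise.

\subsection{Our Contributions}
We prove Theorem~1 of \cite{gap} rule by rule. For a public bit with prior $p$, a private bit that differs from it with probability $q$, and any mechanism that sees only the public bit and preserves it with overall probability $t$, the MAP accuracy is
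\[
\min\{q,1-q\}+|1-2q|\max\{p,\,1-p,\,t,\,1-t\}.
\]
This takes two lines to derive, and the distortion constraint is just a lower bound on $t$. The optimal value and the full set of optimal mechanisms follow at once. The proof uses no outside result.

We add two short applications, neither of which is needed for the main proof. The first solves the linear program of \cite[Section~3.1.1]{gap} for binary mechanisms that also see the private bit. The second derives the Gaussian results of \cite[Theorems~2--4]{gap} together and solves the non-convex program in the last of them.

\subsection{Related Work}
Both ingredients of our proof are standard. The maximum over decision rules is the definition of MAP accuracy, and appears as such in \cite{gap,asoodeh1}. The fact that independent label noise changes the accuracy of every classifier by the same affine map is familiar from learning theory; see Angluin and Laird \cite{angluin}. Our contribution is to observe that together they remove the case analysis. We know of no earlier proof of the full theorem other than the one in \cite{gap}.

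The closest independent result is due to Asoodeh \textit{et al.}~\cite{asoodeh1,asoodeh2}. They maximize the probability of guessing a public bit subject to a bound on the probability of guessing a private one, allowing asymmetric dependence between the bits, and find a linear tradeoff. Their proof rests on concavity, a piecewise linearity theorem, and a computation of directional derivatives. Rebollo-Monedero \textit{et al.}~\cite{rebollo} give an earlier binary example of a linear tradeoff between MAP error and Hamming distortion.

Wang \textit{et al.}~\cite{wang} compare mechanisms with and without access to the private variable when privacy is measured by mutual information. Our Proposition~\ref{prop:pdd} is a MAP counterpart of their solution for symmetric pairs. For Gaussian mixtures, Xiao and Khisti \cite{xiao} noticed that Theorem~3 of \cite{gap} needs an upper bound on the budget, and supplied the missing case. They also consider shifts combined with noise, but leave the global optimum undetermined.

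\subsection{Outline}
Section~\ref{sec:model} fixes the notation. Section~\ref{sec:binary} contains the main theorem with its complete proof, followed by the first application. Section~\ref{sec:gaussian} treats Gaussian mixtures, and Section~\ref{sec:conclusion} closes the paper. The two applications are proved in Appendices~\ref{app:pdd} and~\ref{app:gaussian}.

\section{Generative Adversarial Privacy Model}
\label{sec:model}
Let $X$ be the public variable and $Y\in\{0,1\}$ the private one. A mechanism is a conditional distribution $P(\hat X|X,Y)$ for the released variable $\hat X$. Following \cite{gap}, we call a general mechanism \textit{private-data dependent} (PDD), and call it \textit{private-data independent} (PDI) if it does not depend on $Y$. The accuracy of the MAP adversary is
\begin{equation}
\label{eq:map}
P_{\mathrm d}=\max_h P\big(h(\hat X)=Y\big).
\end{equation}
It suffices to consider deterministic rules $h$, since a randomized rule is a mixture of them. Given a distortion function $d$ and a budget $D\ge0$, a mechanism is \textit{feasible} if $\mathbb E[d(\hat X,X)]\le D$. It is \textit{optimal} if it minimizes $P_{\mathrm d}$ among the feasible mechanisms of the class under consideration.

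\section{Binary Data Model}
\label{sec:binary}
Here $X,\hat X\in\{0,1\}$, and the distortion constraint is $P(\hat X\ne X)\le D$.

\subsection{PDI Privacy Mechanism}
Let $X\sim\mathrm{Bernoulli}(p)$ and $Y=X\oplus N$, where $N\sim\mathrm{Bernoulli}(q)$ is independent of $X$. A PDI mechanism is a pair $(s_0,s_1)\in[0,1]^2$, where $s_x$ is the probability of releasing $x$ on input $x$. Write
\[
t=P(\hat X=X)=ps_1+(1-p)s_0,\qquad m=\max\{p,1-p\}.
\]
The mechanism is feasible exactly when $t\ge1-D$.

\begin{Theorem}[{Huang \textit{et al.}~\cite[Theorem~1]{gap}}]
\label{thm:binary}
Let $p,q\in[0,1]$ and $D\ge0$. If $q=\frac12$, every feasible PDI mechanism is optimal. If $q\ne\frac12$, the following hold.
\begin{itemize}
\item[(a)] If $1-D>m$, the optimal PDI mechanisms are exactly those with $t=1-D$, and
\[
P_{\mathrm d}=\begin{cases}
(1-2q)(1-D)+q & \text{if } q<\frac12,\\
(2q-1)(1-D)+1-q & \text{if } q>\frac12.
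\end{cases}
\]
\item[(b)] If $1-D\le m$, they are exactly those with $\max\{1-m,1-D\}\le t\le m$, and
\[
P_{\mathrm d}=\begin{cases}
p(1-q)+(1-p)q & \text{if } (2p-1)(1-2q)\ge0,\\
pq+(1-p)(1-q) & \text{if } (2p-1)(1-2q)\le0.
\end{cases}
\]
\end{itemize}
For every $q$, there are infinitely many optimal PDI mechanisms unless $D=0$ and $0<p<1$.
\end{Theorem}

\begin{proof}
The mechanism sees only $X$, so $N$ is independent of $(X,\hat X)$. Hence every guess $G=h(\hat X)$ satisfies
\begin{equation}
\label{eq:noise}
P(G=Y)=(1-q)P(G=X)+qP(G\ne X)=\tfrac12+(1-2q)\big(P(G=X)-\tfrac12\big).
\end{equation}
The only guesses are $1$, $0$, $\hat X$, and $1-\hat X$. For these, $P(G=X)-\frac12$ takes the values $\pm(p-\frac12)$ and $\pm(t-\frac12)$. Therefore
\begin{equation}
\label{eq:key}
P_{\mathrm d}=\tfrac12+|1-2q|\big(\max\{m,\,t,\,1-t\}-\tfrac12\big).
\end{equation}
For a feasible mechanism, the maximum in \eqref{eq:key} is at least $t^*=\max\{m,1-D\}\in[\frac12,1]$, and the feasible choice $s_0=s_1=t^*$ makes it equal to $t^*$. So the optimal accuracy is $\frac12+|1-2q|(t^*-\frac12)$. If $q=\frac12$, every mechanism has this accuracy. Otherwise, a feasible mechanism is optimal if and only if $1-t^*\le t\le t^*$.

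Substituting $t^*=1-D$ gives (a). Substituting $t^*=m$ gives (b): the accuracy is then $\frac12+\frac12|(2p-1)(1-2q)|$, and the two listed values equal $\frac12\pm\frac12(2p-1)(1-2q)$.

Finally, every mechanism with $t=t^*$ is optimal. If $p\in\{0,1\}$, this equation leaves one coordinate free. If $0<p<1$ and $D>0$, it defines a line through the interior point $(t^*,t^*)$ of $[0,1]^2$. Either way it has infinitely many solutions.
\end{proof}

\textit{Remark:} The statement in \cite{gap} asserts infinitely many optimal mechanisms without exception. The exception is necessary: if $D=0$ and $0<p<1$, then $s_0=s_1=1$ is the only feasible mechanism. Apart from notation, this is our only change to the statement.

\subsection{PDD Privacy Mechanism}
The adversary has the same four guesses when the mechanism also sees $Y$. This problem is posed as a linear program in \cite{gap} and solved numerically. It has a closed form for every joint distribution.

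\begin{Proposition}
\label{prop:pdd}
Let $(X,Y)$ be any pair of random bits. Put $m_Y=\max\{P(Y=0),P(Y=1)\}$ and $u=\max\{P(X=Y),P(X\ne Y)\}$. The optimal accuracy over PDD mechanisms is $\max\{m_Y,\,u-D\}$.
\end{Proposition}

\textit{Proof sketch:} Changing $X$ on an event of probability at most $D$ changes the accuracy of any fixed rule by at most $D$. A privatizer who sees $Y$ can spend its budget entirely on entries where the better non-constant rule is right. The details are in Appendix~\ref{app:pdd}.

\subsection{Illustration of Results}
For $(p,q)=(0.75,0.25)$, one of the examples in \cite{gap}, the optimal accuracy is $\max\{0.625,\,0.75-D/2\}$ for PDI mechanisms and $\max\{0.625,\,0.75-D\}$ for PDD mechanisms. For general $p$ and $q$, the two curves also share their starting point and their floor. Access to $Y$ raises the rate of descent from $|1-2q|$ to $1$.

\section{Binary Gaussian Mixture Model}
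\label{sec:gaussian}
Let $P(Y=1)=\tilde p\in(0,1)$, $X|Y=1\sim\mathcal N(\mu,\sigma^2)$, and $X|Y=0\sim\mathcal N(-\mu,\sigma^2)$, with $\mu,\sigma>0$. The distortion is squared error, and the mechanisms have the form
\[
\hat X=X+(1-Y)\beta_0-Y\beta_1+\gamma W,\qquad \beta_0,\beta_1\in\mathbb R,\quad\gamma\ge0,
\]
where $W\sim\mathcal N(0,1)$ is independent of $(X,Y)$. Put $c=\sqrt{\tilde p(1-\tilde p)}$ and $a=2\mu c$. Let $Q$ be the standard Gaussian tail function. Define $F(0)=\max\{\tilde p,1-\tilde p\}$ and, for $\alpha>0$,
\begin{equation}
\label{eq:F}
F(\alpha)=\tilde p\,Q\Big(\tau-\frac\alpha2\Big)+(1-\tilde p)\,Q\Big(-\tau-\frac\alpha2\Big),\qquad \tau=\frac1\alpha\ln\frac{1-\tilde p}{\tilde p}.
\end{equation}

\begin{Theorem}
\label{thm:gaussian}
In each of the following classes, an optimal mechanism has $\beta_0=\tilde p\,b^*/c$, $\beta_1=(1-\tilde p)b^*/c$, and $\gamma=\gamma^*$:
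\begin{itemize}
\item[(a)] for PDI mechanisms ($\beta_0=-\beta_1$), $b^*=0$ and $\gamma^*=\sqrt D$;
\item[(b)] for PDD mechanisms with $\gamma=0$, $b^*=\min\{a,\sqrt D\}$ and $\gamma^*=0$;
\item[(c)] for PDD mechanisms with $\gamma\ge0$, $b^*=\min\{a,\sqrt D,(D+\sigma^2)/a\}$ and $\gamma^*=\sqrt{D-(b^*)^2}$.
\end{itemize}
The optimal accuracy is $F(\alpha^*)$, where $\alpha^*=(a-b^*)\big/\big(c\sqrt{\sigma^2+(\gamma^*)^2}\big)$.
\end{Theorem}

\textit{Proof sketch:} Every fixed threshold rule becomes more accurate as the two normalized means move apart, and so the best rule does too. The privatizer therefore minimizes their separation, which reduces to a problem in one variable. The details are in Appendix~\ref{app:gaussian}.

\textit{Remark:} Part (a) is Theorem~2 of \cite{gap}, and part (b) is its Theorem~3 as corrected in \cite{xiao}. Part (c) solves the program in its Theorem~4. The numerator of that program must be read in absolute value when $D>a^2$, since the shifted means can then cross.

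\section{Concluding Remarks}
\label{sec:conclusion}
Identity \eqref{eq:key} explains the form of Theorem~\ref{thm:binary}. Two PDI mechanisms with the same distortion give the same accuracy, so the optimal mechanisms fill a segment or a strip of the unit square. The tradeoff is linear while the adversary benefits from the released bit, and flat once a constant guess is as good. Our Gaussian result assumes equal variances and equal noise levels for the two values of $Y$. The more general case explored numerically in \cite{gap} is not covered, as its MAP rule need not be a single threshold.

\appendix
\section{Proof of Proposition~\ref{prop:pdd}}
\label{app:pdd}
\begin{proof}
Let $v=P(\hat X=Y)$. Evaluating the four guesses in \eqref{eq:map} gives $P_{\mathrm d}=\max\{m_Y,v,1-v\}$. For a feasible mechanism, $|v-P(X=Y)|\le P(\hat X\ne X)\le D$. Hence $P_{\mathrm d}\ge\max\{m_Y,u-D\}$.

Conversely, let $E$ be one of the events $\{X=Y\}$ and $\{X\ne Y\}$ with $P(E)=u$, and put $\delta=\min\{D,u-\frac12\}$. Flip $X$ with probability $\delta/u$ on $E$, and keep it unchanged outside $E$. The distortion is $\delta\le D$, and $\max\{v,1-v\}=u-\delta=\max\{u-D,\frac12\}$. Since $m_Y\ge\frac12$, this attains the bound.
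\end{proof}

\section{Proof of Theorem~\ref{thm:gaussian}}
\label{app:gaussian}
\begin{proof}
Put $b=c(\beta_0+\beta_1)$. An invertible affine map takes the distributions of $\hat X$ given $Y=1$ and $Y=0$ to $\mathcal N(\alpha/2,1)$ and $\mathcal N(-\alpha/2,1)$, where
\[
\alpha=\frac{|2\mu-\beta_0-\beta_1|}{\sqrt{\sigma^2+\gamma^2}}=\frac{|a-b|}{c\sqrt{\sigma^2+\gamma^2}}.
\]
Their likelihood ratio at $z$ is $e^{\alpha z}$. Thus the MAP rule is a constant guess if $\alpha=0$, and otherwise guesses $1$ above the threshold $\tau$ in \eqref{eq:F}. In both cases $P_{\mathrm d}=F(\alpha)$. For any fixed threshold $\tau$, the accuracy $\tilde pQ(\tau-\alpha/2)+(1-\tilde p)Q(-\tau-\alpha/2)$ increases strictly with $\alpha$. The maximum over $\tau$ is attained for $\alpha>0$, so $F$ increases strictly there. Constant guesses give $F(\alpha)\ge F(0)$. Minimizing $P_{\mathrm d}$ is therefore the same as minimizing $\alpha$.

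Writing the second moment of $\hat X-X$ as its variance plus its squared mean gives
\[
\mathbb E[(\hat X-X)^2]=b^2+\gamma^2+\big((1-\tilde p)\beta_0-\tilde p\beta_1\big)^2 .
\]
The last term vanishes for $\beta_0=\tilde pb/c$ and $\beta_1=(1-\tilde p)b/c$. So a pair $(b,\gamma)$ with $\gamma\ge0$ comes from a feasible mechanism exactly when $b^2+\gamma^2\le D$.

In (a) we have $b=0$, and $\gamma$ should be as large as possible. In (b) we have $\gamma=0$, and $b$ should be as close to $a$ as possible. In (c), if $D\ge a^2$, then $b^*=a$ gives $\alpha=0$. If $D<a^2$, then $|b|\le\sqrt D<a$, and for each $b$ the best choice is $\gamma^2=D-b^2$. Since
\[
\frac{d}{db}\,\frac{a-b}{\sqrt{D+\sigma^2-b^2}}=\frac{ab-(D+\sigma^2)}{(D+\sigma^2-b^2)^{3/2}},
\]
the minimum over $|b|\le\sqrt D$ is at $\min\{\sqrt D,(D+\sigma^2)/a\}=b^*$.
\end{proof}

\end{document}
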